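# Sharp thresholds for edge-dominance games on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an edge-dominance game, two players move simultaneously on an oriented graph, and a player scores by standing at a parent of the other. Arthaud, Orzech and Rinard proved that on strongly connected graphs of girth at least 6, a position has value zero exactly when the players are not adjacent, and that static, walking together and 2-chase equilibria exist. We determine how far these conclusions extend on a randomly oriented $G(n,p)$. Write $np^2=\ln n-\ln\ln n+c$ with $c$ constant. The following hold with high probability. The characterization of the value is true for all discount factors if $c<-\ln4$. It fails for small discount factors if $c>-\ln4$, and for all of them if $-\ln4<c<0$. For all discount factors, pure equilibria of all three types exist if $c<\ln4$, and no pure equilibrium exists if $c>\ln4$. For small discount factors, even when players may randomize after a deviation, there is no walking together or 2-chase equilibrium if $c>\ln4$, and no equilibrium with deterministic play if $c>\ln36$.

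## 1 Introduction

Two players stand on vertices of an oriented graph $G$. In every round they simultaneously stay put or cross an edge, in either direction. After each round play stops with probability $1-\delta$, and a player who is then at a parent of the other wins one unit from them. Arthaud, Orzech and Rinard [AOR24] introduced this game to model competition for position, between adversaries on a terrain or between sellers who adjust their products gradually.

For strongly connected graphs of undirected girth at least 6, their Theorem 4.1 reaches two conclusions, each for every $\delta$. The first is what we call the **adjacency rule**: a position has value zero if and only if the players are not adjacent. The second is that three types of equilibria with deterministic play exist. The players can stand still, walk together, or follow one another at a distance of two steps. The same paper treats triangle-free graphs without certain unbalanced 4- and 5-cycles, and strongly connected triangle-free outerplanar graphs. It also gives three examples of girth 5, each lacking one type of equilibrium.

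A random graph whose average degree tends to infinity satisfies none of these hypotheses, because it contains triangles. We show that both conclusions nevertheless survive up to average degree about $\sqrt{n\ln n}$, where an average edge lies on $n^{1/2+o(1)}$ unbalanced 4-cycles. We then show that they break down, at two different points of the same narrow window.

### 1.1 Results and techniques

Let $G$ be the random graph on $[n]$ in which each pair is independently an edge with probability $p$, oriented by a fair coin. For a constant $c$, put
$$p_c=\sqrt{\frac{\ln n-\ln\ln n+c}{n}}.$$
"Whp" means with probability tending to 1 as $n\to\infty$. "For small $\delta$" means for all $\delta<\delta_0$, where $\delta_0>0$ may depend on $G$.

**The value of the game.** The adjacency rule stops holding at $c=-\ln4$.

**Theorem 1.1.**

(a) *If $c<-\ln4$ and $(\ln n)^3/n\le p\le p_c$, then whp the adjacency rule holds for every $\delta$, and a parent has value $(1+o(1))(1-\delta)$ over its child.*

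(b) *If $c>-\ln4$ and $p_c\le p\le\sqrt{5\ln n/n}$, then whp the rule fails for small $\delta$.*

(c) *If $-\ln4<c<0$ and $p=p_c$, then whp the rule fails for every $\delta$.*

**Pure equilibria.** These last until $c=\ln4$. There they pass from almost every initial position to none.

**Theorem 1.2.**

(a) *If $c<\ln4$ and $(\ln n)^3/n\le p\le p_c$, then whp the following holds for every $\delta$. All but $o(n^2)$ initial positions have a pure equilibrium, and $G$ has pure static, walking together and 2-chase equilibria.*

(b) *If $c>\ln4$ and $p\ge p_c$, then whp there is no pure equilibrium, for any $\delta$ and any initial position.*

**Static and cycle-based equilibria.** The three types in [AOR24] need only be *on-path* pure, so deviations may be punished by mixed strategies. We also bound how much this helps.

**Theorem 1.3.**

(a) *If $c>\ln4$ and $p\ge p_c$, then whp there is no walking together or 2-chase equilibrium for small $\delta$.*

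(b) *If $c>\ln36$ and $p\ge p_c$, then whp there is no on-path pure equilibrium for small $\delta$.*

(c) *Fix $\delta\in(0,1)$. If $np^2\ge\ln n+2\ln\ln n$, then whp there is no walking together or 2-chase equilibrium. If $np^2\ge5\ln n$, then whp there is no on-path pure equilibrium.*

Thus the two conclusions of [AOR24, Theorem 4.1], as statements about all $\delta$, have thresholds exactly $c=-\ln4$ and $c=\ln4$. We do not determine the exact threshold for on-path pure static equilibria alone, or for on-path pure equilibria at a fixed $\delta$.

**Techniques.** In a typical position, the number of moves that the opponent cannot punish immediately is about $\mu=np\,e^{-np^2/2}$. A player has no such move with probability about $e^{-\mu}$. Positions of this kind first appear among the $n^2$ positions when $\mu=2\ln n$. When $\mu=\frac12\ln n$, the opponent can reach one with one of their $n^{1/2+o(1)}$ moves. These values correspond to $c=-\ln4$ and $c=\ln4$.

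A player with no safe move may still have a safe mixed strategy. To rule this out, we estimate the probability that a sparse random matrix game has negative value. We do so by counting regions of a hyperplane arrangement and bounding linear dependencies modulo 2.

**Roadmap.** Section 2 contains definitions and deterministic lemmas, and Section 3 contains basic estimates for the random graph. Section 4 proves the positive results. Sections 5 and 6 prove the negative ones. The matrix estimate is proved in Appendix A.

### 1.2 Related work

**Edge-dominance games.** We know of no earlier study of this game on random graphs. Lemmas 2.2 and 2.3 use the idea behind the elimination algorithm for pure equilibria in [AOR24, Section 8].

**Pursuit-evasion games.** The cop number of random graphs is studied in [BKL13, LP10, PW16], and with capture from a distance in [BCP10]. Those games have alternating moves and fixed roles, so the values of matrix games play no part in them.

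**Random matrix games.** Cover [Cov66] computed the probability that a random game favors a given player by flipping signs of rows and columns, in the manner of Wendel [Wen62]. We use the same symmetry. Cover's formula needs a matrix in general position, which ours are not. Cosson and Massoulié [CM26] and Zhou [Zho26] study the fluctuations of the value. Zhou allows any fixed symmetric entry law of finite variance, and relates ties to ranks by sign averaging. Our entry law changes with $n$: a row has only $\Theta(\ln n)$ nonzero entries on average, and this costs a factor $e^{-\mu}$.

## 2 Preliminaries

If $u\to v$, then $u$ is a parent of $v$. We write $\mathrm{Par}(u)$ for the parents of $u$, $N(u)$ for all its neighbors, and $N[u]=N(u)\cup\{u\}$. Let $r(u,v)$ be $1$ if $u\to v$, $-1$ if $v\to u$, and $0$ otherwise. A vertex is not adjacent to itself.

From position $(x_t,y_t)$, players $x$ and $y$ simultaneously choose $x_{t+1}\in N[x_t]$ and $y_{t+1}\in N[y_t]$. For $\delta\in(0,1)$, player $x$ receives $(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^tr(x_t,y_t)$ from player $y$. Let $\operatorname{val}$ denote the value of a matrix game in which the row player maximizes. By [Sha53], both players have optimal strategies, and the value satisfies
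$$V(u,v)=(1-\delta)r(u,v)+\delta\operatorname{val}\big(V(a,b)\big)_{a\in N[u],\,b\in N[v]}.\tag{1}$$
The **one-round value** is $\nu(u,v)=\operatorname{val}(r(a,b))_{a\in N[u],\,b\in N[v]}$, and we put $\nu^*=\max|\nu|\le1$. Both $V$ and $\nu$ are antisymmetric.

We allow history-dependent strategies, while [AOR24] uses stationary ones. Our results hold under either convention: the equilibria we construct are stationary, and every stationary strategy has a stationary best reply.

A Nash equilibrium from a given initial position is **pure** if neither strategy ever randomizes. It is **on-path pure** if play is deterministic until someone deviates. An on-path pure equilibrium is:

- **static** if the position is eventually constant;
- **walking together** (WT) if $x_t=y_t\ne x_{t+1}$ for all $t$;
- a **2-chase** if $x_{t+2}=y_t$ for all $t$.

**Definition 2.1.** A vertex is a **shelter** from $v$ if it has no parent in $N[v]$. Let $S(v)$ be the set of these vertices. An arc $a\to v$ is **sheltered** if $a\in S(v)$. We say that $v$ **corners** $u$ if $N[u]\cap S(v)=\emptyset$.

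Given a set $D$ of positions, a **refuge** from $v$ is a vertex $a\in S(v)$ with $(a,b)\in D$ for all $b\in N[v]$. The set $D$ is **closed** if $N(u)$ contains a refuge from $v$ whenever $(u,v)\in D$.

**Lemma 2.2.** *Let $D$ be closed. Suppose $N[u]$ contains a refuge from $v$ and $N[v]$ contains a refuge from $u$. Then, for every $\delta$, we have $V(u,v)=(1-\delta)r(u,v)$. Any two strategies that move to a refuge from the opponent whenever possible form an equilibrium from $(u,v)$.*

*Proof.* If $x$ moves to a refuge $a$ and $y$ moves to any $b$, then $r(a,b)\ge0$ and $(a,b)\in D$, so $x$ again has a refuge. Hence $x$ guarantees $r(x_t,y_t)\ge0$ for all $t\ge1$. Likewise $y$ guarantees the reverse inequality. ∎

**Lemma 2.3.** *Suppose that whenever $a\in S(v)$, some $b\in N[v]\setminus N[a]$ corners $a$. Then there is no pure equilibrium for any $\delta$.*

*Proof.* Against a pure strategy, $y$ can predict each move of $x$. So $y$ can avoid losing any round $t\ge1$: if $x$ is about to occupy a parent of $y$'s vertex, then $y$ moves there too, and otherwise $y$ stays.

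Let $a$ be the first move of $x$. If $a\notin S(y_0)$, then $y$ can win round 1. Otherwise $y$ ties round 1 by moving to the vertex $b$ in the hypothesis, and then wins round 2. So a best reply holds $x$ strictly below $(1-\delta)r(x_0,y_0)$. Symmetrically, a best reply to a pure strategy of $y$ gives $x$ strictly more than this. Two pure strategies therefore cannot be best replies to each other. ∎

Call $a$ **tenable** against $v$ if $a\in S(v)$ and $V(a,b)\ge0$ for all $b\in N[v]$.

**Lemma 2.4.**

(i) *If $a,b$ are not adjacent and $\nu(a,b)<0$, then $V(a,b)<0$ for small $\delta$.*

(ii) *If $2\delta\nu^*<1-\delta$, then every on-path move of an on-path pure equilibrium is to a vertex that is tenable against the opponent's current vertex.*

(iii) *Suppose also that every vertex has a parent. If a WT or 2-chase equilibrium exists, then there is a directed cycle of sheltered arcs, each of whose vertices is tenable against some vertex.*

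*Proof.* Let $\eta=\max|V-(1-\delta)r|$. By (1), $\eta\le\delta((1-\delta)\nu^*+\eta)$, so $\eta\le\delta\nu^*$. For nonadjacent $a,b$ it follows that $V(a,b)\le\delta((1-\delta)\nu(a,b)+\delta)$. This gives (i).

For (ii), let $P_t=(1-\delta)\sum_{s\ge t}\delta^{s-t}r(x_s,y_s)$ along the equilibrium path. A player can deviate in round $t\ge1$ and then play optimally. Therefore
$$V(a,y_t)\le P_t\le V(x_t,b)\qquad\text{for all }a\in N[x_{t-1}],\ b\in N[y_{t-1}].$$
In particular $P_t=V(x_t,y_t)$. As in Lemma 2.3, some such $b$ has $r(x_t,b)\le0$, so $P_t\le\eta$. Similarly $P_t\ge-\eta$. Thus $(1-\delta)|r(x_t,y_t)|\le2\eta<1-\delta$. All rounds $t\ge1$ are therefore ties, and $P_t=0$.

We conclude that $V(x_t,b)\ge0$ for all $b\in N[y_{t-1}]$. No such $b$ is a parent of $x_t$, since $\eta<1-\delta$. The same argument applies to $y$.

For (iii), no vertex is a shelter from itself, so $a\in N[v]\cap S(v)$ implies that $a\to v$ is a sheltered arc. By (ii), the arcs $x_{t+1}\to x_t$ are sheltered in a WT equilibrium, and the arcs $x_{t+1}\to x_{t+2}$ are sheltered in a 2-chase. In both cases the infinite walk $x_1,x_2,\dots$ contains the required cycle. ∎

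We also use the following observation about matrix games.

**Remark 2.5.** Suppose one mixture of columns makes some rows negative and all other rows zero, and a second mixture makes those other rows negative. Then the value is negative, as one sees by adding a small multiple of the second mixture to the first.

## 3 Random oriented graphs

Put $d=np$, $\lambda=np^2/2$ and $\mu=de^{-\lambda}$. Unless stated otherwise, we assume $d\ge\ln^3n$ and $np^2\le5\ln n$. A probability is **negligible** if it is $n^{-\omega(1)}$.

As a function of $p$, the quantity $\mu$ increases until $p=n^{-1/2}$ and then decreases. It is $(1+o(1))\ln^3n$ at $d=\ln^3n$, and $(e^{-c/2}+o(1))\ln n$ at $p_c$. Hence
$$\mu\ge(e^{-c/2}-o(1))\ln n\ \text{ if }p\le p_c,\qquad \mu\le(e^{-c/2}+o(1))\ln n\ \text{ if }p\ge p_c.\tag{2}$$

For $T\subseteq[n]$, let $\mathcal F_T$ record the presence and orientation of all edges meeting $T$. It determines whether $a\in S(v)$ for all $a,v\in T$. Let $R_T\in\mathcal F_T$ be the event that:

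- each vertex of $T$ has in-degree and out-degree within $\sqrt d\ln n$ of $d/2$;
- any two distinct vertices of $T$ have at most $\ln^2n$ common neighbors.

By Chernoff bounds, $R=R_{[n]}$ fails with negligible probability. A **private neighbor** of $a\in T$ is a vertex outside $T$ whose only neighbor in $T$ is $a$. If $|T|$ is bounded and $R_T$ holds, then all but $O(\ln^2n)$ neighbors of $a$ are private.

Let $H$ be an oriented graph on $T\subseteq[n]$. Let $E_H\in\mathcal F_T$ be the event that $H\subseteq G$ and that, for each arc $a\to v$ of $H$, the vertex $a$ has no parent in $N(v)\setminus T$. This event holds if all arcs of $H$ are sheltered arcs of $G$.

**Lemma 3.1.** *If $H$ has $h$ arcs and $h,|T|\le2\ln n$, then $\Pr(E_H)=(1+o(1))\left(\frac{\mu}{2n}\right)^h$, uniformly in $H$.*

*Proof.* A given $w\notin T$ violates the condition for a given arc with probability $p^2/2$. It does so for two given arcs with probability at most $p^3$. Different $w$ are independent of each other and of the edges inside $T$. Therefore
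$$\Pr(E_H)=(p/2)^h\big(1-hp^2/2+O(h^2p^3)\big)^{n-|T|}=(1+o(1))(pe^{-\lambda}/2)^h.\qquad∎$$

Fix a constant $K\ge1$, to be chosen in Proposition 4.2. A position $(a,b)$ is **weak** if $|N[a]\cap S(b)|<K$. Put $\phi(a,b)=e^{-\mu}$ if $b\notin N[a]$, and $\phi(a,b)=e^{-\mu/2}$ otherwise.

**Lemma 3.2.** *Suppose $\mu\to\infty$. Let $|T|$ be bounded, and let $(a_i,b_i)\in T^2$ be positions with the $a_i$ distinct. Uniformly on $R_T$,*
$$\Pr(\text{all }(a_i,b_i)\text{ are weak}\mid\mathcal F_T)\le\prod_i\phi(a_i,b_i)^{1-o(1)}.$$

*Proof.* Let $Z_i$ be the set of private neighbors of $a_i$, keeping only the parents of $a_i$ if $b_i\in N[a_i]$. These sets are disjoint, and no $z\in Z_i$ has a parent in $N[b_i]\cap T$.

Generate the graph outside $T$ as follows. Propose each ordered pair independently with probability $p'=1-\sqrt{1-p}=p/2+O(p^2)$, and settle opposite proposals by a fair coin. A vertex $z\in Z_i$ is a shelter from $b_i$ if no arc from $N(b_i)\setminus T$ to $z$ is proposed. These events are independent for distinct $z$. Each has probability at least
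$$(1-p')^{d+2\sqrt d\ln n}=(1-o(1))e^{-\lambda}.$$
The numbers of shelters therefore dominate independent binomial variables, with mean $(1-o(1))\mu$ if $b_i\notin N[a_i]$ and $(1-o(1))\mu/2$ otherwise. A binomial variable with mean $M\to\infty$ is less than $K$ with probability at most $e^{-M}(eM/K)^K=e^{-(1-o(1))M}$. ∎

## 4 Graphs below the thresholds

In this section assume $\mu\ge(\frac12+\varepsilon)\ln n$ for a constant $\varepsilon\in(0,\frac14]$. By (2), this holds under the hypotheses of Theorems 1.1(a) and 1.2(a).

Let $D$ be the set of positions that are not weak. Call $(a,v)$ **spoiled** if $(a,b)$ is weak for some $b\in N[v]$. A shelter $a$ from $v$ is thus a refuge unless $(a,v)$ is spoiled.

**Lemma 4.1.** *Let $|T|$ be bounded and $E\in\mathcal F_T$. Let $(a_1,v_1),\dots,(a_h,v_h)\in T^2$, with the $a_i$ distinct and $a_i\ne v_i$. For every fixed $K$ and large $n$,*
$$\Pr\big(E\cap R\cap\{\text{all }(a_i,v_i)\text{ are spoiled}\}\big)\le\Pr(E)\,(n^{-\varepsilon/2}/\mu)^h.$$

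*Proof.* Take a union bound over the witnesses $b_1,\dots,b_h$, and apply Lemma 3.2 to $T\cup\{b_1,\dots,b_h\}$. The probability is at most
$$\mathbb E\Big[\mathbf 1_{E\cap R_T}\prod_{i=1}^h\sum_{b\in N[v_i]}\phi(a_i,b)^{1-o(1)}\Big].$$
On $R_T$, each sum is at most
$$\rho=2d\,e^{-(1-o(1))\mu}+(\ln^2n+2)\,e^{-(1-o(1))\mu/2}.$$
Since $d\le n^{1/2+o(1)}$ and $\mu=e^{o(\mu)}$, we have $\mu\rho\le n^{-\varepsilon+o(1)}$. ∎

**Proposition 4.2.** *For a suitable constant $K=K(\varepsilon)$, whp $D$ is closed.*

*Proof.* Fix an integer $h>4/\varepsilon$ and put $K=h+2$. Take $u,v$, possibly equal, and distinct $a_1,\dots,a_h\notin\{u,v\}$. Let $E$ be the event that all $a_i$ lie in $N(u)\cap S(v)$. Any other vertex is both a neighbor of $v$ and a parent of some $a_i$ with probability $hp^2/2+O(p^3)$. As in Lemma 3.1,
$$\Pr(E)\le(1+o(1))p^he^{-h\lambda}=(1+o(1))(\mu/n)^h.$$
By Lemma 4.1, the expected number of such tuples for which $E$ and $R$ hold and all $(a_i,v)$ are spoiled is $O(n^{2-\varepsilon h/2})=o(1)$. So whp no tuple has $E$ holding with all $(a_i,v)$ spoiled. If $(u,v)\in D$, then $N(u)\setminus\{v\}$ contains at least $h$ shelters from $v$, and one of them must be a refuge. ∎

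*Proof of Theorem 1.2(a).* By Lemma 3.2, the expected number of weak positions is $o(n^2)$. So whp all but $o(n^2)$ positions $(u,v)$ have both $(u,v)$ and $(v,u)$ in $D$. Lemma 2.2 gives a pure equilibrium from each of them. For the three types, it suffices by the same lemma to find a play of that type in which every move is to a refuge.

*Walking together.* By Lemma 3.2, whp $(1,1)\in D$. Whenever $(u,u)\in D$, choose a refuge $f(u)\in N(u)$ from $u$. Then $(f(u),f(u))\in D$, so both players can follow $f$ forever.

*Static.* Fix $v$. Given $\mathcal F_{\{v\}}$, on $R_{\{v\}}$, the number of vertices $u$ at distance at least 3 from $v$ is binomial with mean $(1+o(1))ne^{-np^2}$. This mean tends to infinity because $p\le p_c$, so whp the number is $(1+o(1))ne^{-np^2}$.

Each $u\ne v$ is at distance at least 3 with probability $(1+o(1))e^{-np^2}$. By Lemma 4.1 and Markov's inequality, whp only $o(ne^{-np^2})$ of these $u$ have $(u,v)$ or $(v,u)$ spoiled. For any other such $u$, the vertices $u$ and $v$ are refuges from each other.

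*2-chase.* Let $X$ count the directed 4-cycles $H$ on $[n]$ for which $E_H$ holds. Lemma 3.1 gives $\mathbb EX=(1+o(1))\mu^4/64\to\infty$. The event $E_H\cap E_{H'}$ is empty if $H$ and $H'$ contain opposite arcs, and otherwise it is contained in $E_{H\cup H'}$.

Vertex-disjoint pairs therefore contribute at most $(1+o(1))(\mathbb EX)^2$ to $\mathbb EX^2$. Two distinct cycles that share a vertex have more arcs than vertices in their union, so such pairs contribute $O(\mu^8/n)$. By Chebyshev's inequality, whp $X=(1+o(1))\mathbb EX$.

Given $E_H$, the cycle has a chord with probability at most $2p$. Together with Lemma 4.1, this shows that whp some counted cycle $z_0\to z_1\to z_2\to z_3\to z_0$ has no chord and no spoiled pair $(z_{i-1},z_i)$, with indices modulo 4. The only parent of $z_{i-1}$ on the cycle is $z_{i-2}\notin N[z_i]$. Hence $z_{i-1}$ is a refuge from $z_i$ for each $i$. In the play $x_t=z_t$, $y_t=z_{t+2}$, every move is to such a refuge. ∎

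**Lemma 4.3.** *Suppose $R$ holds and, for a given $\delta$, all nonadjacent positions have value zero. Then $V(u,v)=(1+o(1))(1-\delta)$ for every arc $u\to v$, uniformly in $\delta$.*

*Proof.* Let $C(u,v)$ be the matrix value in (1), and let $M=\max|C|$. By antisymmetry some position has $C(u,v)=-M$. There, let $x$ move to a uniformly random parent of $u$.

Against the column $u$, this yields at least $1-\delta-\delta M>-M$. Against any other column, the new position is adjacent with probability at most $\kappa=\ln^2n/(d/2-\sqrt d\ln n)=o(1)$, so it yields at least $-\kappa(1-\delta+\delta M)$. Some column yields at most $-M$. Hence $M\le\kappa(1-\delta+\delta M)$, and $M\le\kappa(1-\delta)/(1-\kappa)$. Now apply (1). ∎

*Proof of Theorem 1.1(a).* Here $\mu\ge(2+\varepsilon')\ln n$ for some constant $\varepsilon'>0$. By Lemma 3.2, the probability that $R$ holds and some nonadjacent position is weak is at most
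$$n^2e^{-(1-o(1))\mu}+ne^{-(1-o(1))\mu/2}=o(1).$$
So whp all nonadjacent positions lie in the closed set $D$. They have value zero by Lemma 2.2, and Lemma 4.3 handles the adjacent ones. ∎

## 5 Graphs with an advantage at a distance

We now work in the range $p_{-2}\le p\le\sqrt{5\ln n/n}$. There $d=n^{1/2+o(1)}$, $\lambda\ge(\frac12-o(1))\ln n$ and $\mu=O(\ln n)$. An integer is **near $d$** if it is within $3\sqrt d\ln n$ of $d$.

Let $m,k$ be near $d$. Let $A$ be an $m\times k$ matrix with independent entries, equal to $1$ or $-1$ with probability $p/2$ each and to $0$ otherwise. Call $A$ **covered** if every row contains a $-1$. Since $(1-p/2)^k=e^{-\lambda}(1+O(n^{-1/5}))$,
$$\Pr(A\text{ is covered})=\big(1-(1-p/2)^k\big)^m=(1+o(1))e^{-\mu}.\tag{3}$$
A matrix of negative value is covered. The next lemma is a partial converse, and its proof is deferred to Appendix A.

**Lemma 5.1.** *Uniformly for $m,k$ near $d$,*
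$$\Pr(\operatorname{val}A<0)\ge(1-o(1))\,e^{-\mu}\,\Pr\big(\mathrm{Bin}(m+k,\tfrac12)\ge m+d^{1/3}\big)-n^{-\omega(1)}.$$

*Proof of Theorem 1.1(b).* By (2), $n^2e^{-\mu}\to\infty$. Split $[n]$ into halves $U_1,U_2$, and fix a large constant $L$. For $(u,v)\in U_1\times U_2$, let $Q_{uv}\in\mathcal F_{\{u,v\}}$ be the event that $R_{\{u,v\}}$ holds, $u$ and $v$ are not adjacent, $u\notin S(v)$, and $\deg v-\deg u\ge L\sqrt d$.

The first three conditions hold whp. The degrees of up to four fixed vertices differ by $O(1)$ from independent binomial variables. By the central limit theorem, $\Pr(Q_{uv})\to\beta$ for some $\beta=\beta(L)>0$, and $\Pr(Q_{uv}\cap Q_{u'v'})\to\beta^2$ for disjoint pairs.

On $Q_{uv}$, the **core** of $(u,v)$ is the matrix $(r(a,b))$ with rows $N(u)$ and columns $N(v)\setminus N(u)$. Given $\mathcal F_{\{u,v\}}$, it is distributed as $A$, with $k-m\ge L\sqrt d-\ln^2n$. The row $u$ vanishes on the core columns, and $u$ has a parent in $N(v)$. By Remark 2.5, a core of negative value gives $\nu(u,v)<0$.

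Let $X$ count the pairs for which $Q_{uv}$ holds and the core has negative value. Put $\Lambda=|U_1||U_2|\beta e^{-\mu}$, which tends to infinity. By Chebyshev's inequality, the binomial probability in Lemma 5.1 is at least $1-2/L^2-o(1)$. With (3), this gives for large $n$
$$(1-3/L^2)\Lambda\le\mathbb EX\le(1+o(1))\Lambda.$$

For the second moment, take distinct pairs $(u,v),(u',v')$ and let $T=\{u,v,u',v'\}$. Condition on $\mathcal F_T$, with $R_T$, $Q_{uv}$ and $Q_{u'v'}$ holding. If both cores are covered, then every private neighbor of $u$ has a parent in $N(v)\setminus T$, and every private neighbor of $u'$ has a parent in $N(v')\setminus T$. These private neighbors lie outside $N(v)\cup N(v')$. The requirements on different private neighbors therefore involve disjoint sets of pairs, and are independent.

- If $u\ne u'$, there are two groups of private neighbors, each of size near $d$. Each member fails its requirement with probability $e^{-\lambda}(1+O(n^{-1/5}))$.
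- If $u=u'$, there is one group. Since $N(v)$ and $N(v')$ share at most $\ln^2n$ vertices, each member fails at least one of its two requirements with probability $2e^{-\lambda}(1+O(n^{-1/5}))$.

In both cases, both cores are covered with probability at most $(1+o(1))e^{-2\mu}$. Hence
$$\mathbb EX^2\le\mathbb EX+(1+o(1))\Lambda^2+O(n^3e^{-2\mu})+n^{-\omega(1)}=(1+o(1))\Lambda^2.$$
Thus $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge(1-3/L^2)^2-o(1)$. As $L$ is arbitrary, whp some nonadjacent position has $\nu<0$. Lemma 2.4(i) completes the proof. ∎

*Proof of Theorem 1.1(c).* Now also $\mu\ge(1+\varepsilon')\ln n$ for some constant $\varepsilon'>0$, so Section 4 applies. Call a pair counted by $X$ **clean** if neither $(a,b)$ nor $(b,a)$ is weak for any nonzero entry $(a,b)$ of its core.

If $(u,v)$ is counted by $X$, then $v$ corners $u$, so $(u,v)$ is weak. If it is not clean, there is also an undirected path $u,a,b,v$ with $(a,b)$ or $(b,a)$ weak. By Lemma 3.2 with $T=\{u,a,b,v\}$, the expected number of counted pairs that are not clean is at most
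$$2n^4p^3e^{-(3/2-o(1))\mu}+n^{-\omega(1)}=\Lambda\cdot n^{1/2+o(1)}e^{-\mu/2}=o(\Lambda).$$
So the number of clean pairs has mean at least $(1-3/L^2-o(1))\Lambda$ and second moment at most $\mathbb EX^2$. As before, a clean pair $(u,v)$ exists with probability at least $(1-3/L^2)^2-o(1)$.

Suppose that such a pair exists, that $R$ holds and $D$ is closed, and that the adjacency rule holds for some $\delta$. Then $V(a,b)=(1-\delta)r(a,b)$ throughout the core. For adjacent entries this follows from Lemma 2.2, and for the others from the rule. The rule also gives $V(u,b)=0$ on the core columns. Finally, Lemma 4.3 gives $V(u,w)<0$ for a parent $w\in N(v)$ of $u$.

By Remark 2.5 and (1), $V(u,v)<0$. This contradicts the rule. Letting $L$ grow completes the proof. ∎

## 6 Graphs with no pure equilibria

We use two standard facts.

- If $Y$ is binomial with variance $\sigma^2\ge n^{\Omega(1)}$ and $\gamma>0$ is constant, the de Moivre–Laplace estimate gives
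$$\Pr\big(Y\ge\mathbb EY+(\gamma+o(1))\sigma\sqrt{\ln n}\big)=n^{-\gamma^2/2+o(1)}.\tag{4}$$
- Suppose each event $E_i$ is determined by a subset of a family of independent variables, and each variable lies in at most $\Delta$ of these subsets. Finner's inequality [Fin92] gives
$$\Pr\Big(\bigcap_iE_i\Big)\le\prod_i\Pr(E_i)^{1/\Delta}.\tag{5}$$

A vertex of high degree gives its occupant more moves to mix over, so such vertices need separate treatment. For a constant $\tau>0$, call $a$ **heavy** if $\deg a>d+\tau\sqrt{d\ln n}$.

**Lemma 6.1.** *Let $p$ be in the range of Section 5. Suppose $\mu\le\theta\ln n$, where $\theta$ is a constant with $\theta+\tau^2/6<\frac12$. Then whp, for all distinct $a,v$:*

(i) *some $b\in N(v)\setminus N[a]$ corners $a$;*

(ii) *if $a$ is not heavy, some $b\in N(v)\setminus N[a]$ has $\nu(a,b)<0$.*

*Proof.* Fix $a,v$. We expose the graph in three stages and show that the failure probability is negligible.

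First expose $\mathcal F_{\{a,v\}}$, and assume $R_{\{a,v\}}$. Define the disjoint sets
$$B=\mathrm{Par}(v)\setminus N[a],\qquad Z=N(a)\setminus\{v\},\qquad W=[n]\setminus(N[a]\cup N[v]).$$
Then $|B|=(\frac12+o(1))d$, the size $|Z|$ is near $d$, and $p|W|=d-O(\ln n)$.

Next expose all edges meeting $B$, and put $W_b=N(b)\cap W$ for $b\in B$. Call $b$ **usable** if $|W_b|$ is near $d$ and $b$ has a neighbor $w_b\in\mathrm{Par}(a)\setminus N[v]$. Call a usable $b$ **large** if $|W_b|\ge d+\frac\tau3\sqrt{d\ln n}$.

Independently for different $b$, a vertex is usable with probability $1-o(1)$, and by (4) it is large with probability $n^{-\tau^2/18+o(1)}$. So, except with negligible probability, there are at least $d/4$ usable vertices and at least $n^{1/2-\tau^2/18-o(1)}$ large ones. We may also assume that each vertex of $W$ has at most $\ln^2n$ neighbors in $B$.

The pairs between $Z$ and $W$ are still unexposed. For usable $b$, the matrix $A_b=(r(z,w))_{z\in Z,\,w\in W_b}$ is distributed as in Section 5. Each pair appears in at most $\ln^2n$ of these matrices.

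If $A_b$ is covered, then $b$ corners $a$. Indeed, $N[a]\subseteq Z\cup\{a,v\}$, and $a$ and $v$ have the parents $w_b$ and $b$, both in $N[b]$. By (3) and (5), no usable $b$ has $A_b$ covered with probability at most $\exp(-n^{1/2-\theta-o(1)})$. This proves (i).

If $\operatorname{val}A_b<0$, then $\nu(a,b)<0$ by Remark 2.5. Indeed, the rows $a$ and $v$ vanish on $W_b$, and the equal mixture of $w_b$ and $b$ gives each of them $-\frac12$.

If $a$ is not heavy and $b$ is large, then $|Z|-|W_b|\le\frac{2\tau}3\sqrt{d\ln n}$. The binomial variable in Lemma 5.1 has variance $(\frac12+o(1))d$, and it needs to exceed its mean by at most $(\frac\tau3+o(1))\sqrt{d\ln n}$. By (4),
$$\Pr(\operatorname{val}A_b<0)\ge n^{-\theta-\tau^2/9-o(1)}.$$
By (5), no large $b$ has $\operatorname{val}A_b<0$ with probability at most $\exp(-n^{1/2-\theta-\tau^2/6-o(1)})$. This proves (ii). ∎

The next lemma handles denser graphs.

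**Lemma 6.2.** *For $p_0\le p\le1$, whp $\nu^*=o(1)$. If $np^2\ge5\ln n$, then whp $S(v)=\emptyset$ for every $v$.*

*Proof.* Given $\mathcal F_{\{u\}}$ and $b\ne u$, the sum $\sum_{a\in\mathrm{Par}(u)}r(a,b)$ has independent centered terms in $[-1,1]$. By Hoeffding's inequality, whp it is at least $-\sqrt{6|\mathrm{Par}(u)|\ln n}$ for all $u\ne b$. For $b=u$ it is nonnegative. Whp all in-degrees are at least $d/3$, so moving to a random parent shows that $\nu\ge-O(\sqrt{\ln n/d})$. Antisymmetry gives the first claim.

For the second, $\Pr(a\in S(v))\le(1-p^2/2)^{n-2}=O(n^{-5/2})$ for all $a,v$. ∎

*Proof of Theorems 1.2(b) and 1.3.* The condition $2\delta\nu^*<1-\delta$ of Lemma 2.4 always holds for $\delta<\frac13$. By Lemma 6.2, it also holds whp for any fixed $\delta$. If $np^2\ge5\ln n$, then whp there are no shelters, and all claims follow from Lemmas 2.3 and 2.4(ii). Passing to subsequences, we may assume $np^2\le5\ln n$. On $R$ every vertex has a parent, so no vertex is a shelter from itself.

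*Theorem 1.2(b).* By (2), $\mu\le\theta\ln n$ for some $\theta<\frac12$. Choose $\tau>0$ with $\theta+\tau^2/6<\frac12$. Lemma 6.1(i) gives the hypothesis of Lemma 2.3.

*Theorem 1.3(a).* Keep the same $\tau$. By Lemmas 6.1(ii) and 2.4(i), whp only heavy vertices can be tenable for small $\delta$. By Lemma 2.4(iii), it suffices to exclude a directed cycle of sheltered arcs through heavy vertices.

Let $H$ be a directed path or cycle on a set $T$ of bounded size. Generate $G$ by first orienting every pair and then keeping each pair with probability $p$. Fix all orientations, and fix the edges inside $T$. Then $E_H$ is a decreasing event in the remaining edges.

The event that every vertex of $T$ has at least $d+\tau\sqrt{d\ln n}-|T|$ neighbors outside $T$ is increasing. By (4), it has probability $n^{-|T|\tau^2/2+o(1)}$, whatever was fixed. Increasing and decreasing events are negatively correlated [Har60], so
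$$\Pr(E_H\text{ holds and all of }T\text{ is heavy})\le\Pr(E_H)\,n^{-|T|\tau^2/2+o(1)}.$$
Fix an integer $h>2/\tau^2$. By Lemma 3.1 and $\mu=O(\ln n)$, the expected number of such cycles of length $j\le h$ is at most $n^{-j\tau^2/2+o(1)}$. The expected number of such paths with $h$ arcs is at most $n^{1-h\tau^2/2+o(1)}$. Both are $o(1)$, and every longer cycle contains such a path.

*Theorem 1.3(b).* Now (2) allows $\theta<\frac16$, so Lemma 6.1 applies with some $\tau>\sqrt2$. By (4), whp no vertex is heavy. Then no vertex is tenable for small $\delta$, and Lemma 2.4(ii) applies.

*Theorem 1.3(c).* If $\ln n+2\ln\ln n\le np^2\le5\ln n$, then $\mu\to0$. By Lemma 3.1, the expected number of directed cycles of at most $\ln n$ sheltered arcs is $O(\sum_{j\ge3}\mu^j)=o(1)$. The expected number of directed paths of $\lfloor\ln n\rfloor$ sheltered arcs is $O(n\mu^{\lfloor\ln n\rfloor})=o(1)$. So whp the sheltered arcs contain no directed cycle, and Lemma 2.4(iii) applies. ∎

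We expect that randomizing after a deviation never moves the threshold.

**Conjecture 1.** If $c>\ln4$ and $p=p_c$, then whp there is no on-path pure equilibrium for any $\delta$.

## References

[AOR24] F. Arthaud, E. Orzech and M. Rinard. Edge-dominance games on graphs. arXiv:2407.07785, 2024.

[BCP10] A. Bonato, E. Chiniforooshan and P. Prałat. Cops and Robbers from a distance. *Theoret. Comput. Sci.* 411, 2010.

[BKL13] B. Bollobás, G. Kun and I. Leader. Cops and robbers in a random graph. *J. Combin. Theory Ser. B* 103, 2013. arXiv:0805.2709.

[Cal97] N. Calkin. Dependent sets of constant weight binary vectors. *Combin. Probab. Comput.* 6, 1997.

[CM26] R. Cosson and L. Massoulié. The value of random zero-sum games. arXiv:2601.07759, 2026.

[Cov66] T. Cover. The probability that a random game is unfair. *Ann. Math. Statist.* 37, 1966.

[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

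[Har60] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[LP10] T. Łuczak and P. Prałat. Chasing robbers on random graphs: zigzag theorem. *Random Structures Algorithms* 37, 2010.

[PW16] P. Prałat and N. Wormald. Meyniel's conjecture holds for random graphs. *Random Structures Algorithms* 48, 2016. arXiv:1301.2841.

[Sha53] L. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[Wen62] J. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

[Zas75] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* 154, 1975.

[Zho26] H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.

## Appendix A: Proofs for sparse matrix games

The first lemma is the classical "no broken circuit" form of Zaslavsky's region count [Zas75]. We include its short proof.

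**Lemma A.1.** *Let $f_1,\dots,f_N$ be linear forms on a finite-dimensional real vector space. The number of sign patterns in $\{+,-\}^N$ taken by $(f_1,\dots,f_N)$ equals the number of sets $\Sigma\subseteq[N]$ such that*
$$f_i\notin\operatorname{span}\{f_j:j\in\Sigma,\ j<i\}\qquad\text{for every }i\in[N].$$

*Proof.* Both numbers are 1 if $N=0$, and both are 0 if $f_1=0$. Otherwise, each pattern taken by $(f_2,\dots,f_N)$ defines an open convex set. On this set $f_1$ takes both signs if the set meets $\ker f_1$, and exactly one sign if not. So the number of patterns is the number for $(f_2,\dots,f_N)$ plus the number for their restrictions to $\ker f_1$. By induction, these two terms count the valid sets $\Sigma$ with $1\notin\Sigma$ and with $1\in\Sigma$, respectively. ∎

*Proof of Lemma 5.1.* Apply Lemma A.1 to the forms $y_1,\dots,y_k,(Ay)_1,\dots,(Ay)_m$ on $\mathbb R^k$, in this order. The law of $A$ is invariant under changing the signs of rows and columns, so all $2^{m+k}$ patterns are equally likely to occur. The pattern $y>0$, $Ay<0$ occurs exactly when $\operatorname{val}A<0$.

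Describe a set $\Sigma$ by the set $J$ of coordinates it omits and the set $I$ of rows it contains. Write $A_{i,J}$ for row $i$ restricted to $J$. We obtain
$$\Pr(\operatorname{val}A<0)=\Pr\big(A_{i,J}\notin\operatorname{span}\{A_{i',J}:i'\in I,\ i'<i\}\text{ for all }i\in[m]\big),\tag{6}$$
where $I\subseteq[m]$ and $J\subseteq[k]$ are uniformly random, independent of each other and of $A$.

The variable $|J|-|I|+m$ has law $\mathrm{Bin}(m+k,\frac12)$. Also, $|J|$ is within $2\sqrt d\ln n$ of $d/2$ except with negligible probability. So fix $I,J$ such that $\ell=|J|$ is in this interval and $|I|\le\ell-d^{1/3}$. It suffices to show that the event in (6) then has probability at least $(1-o(1))e^{-\mu}$.

Put $q=(1-p)^\ell=e^{-\lambda}(1+O(n^{-1/5}))$. All restricted rows are nonzero with probability $(1-q)^m=(1+o(1))e^{-\mu}$. Condition on this event. The rows remain independent.

Call a nonempty set of rows **admissible** if at most one of its members lies outside $I$. If the event in (6) fails, there is a linear relation on an admissible set, with integer coefficients of greatest common divisor 1. Reducing it modulo 2 gives an admissible set whose restricted rows sum to zero over $\mathbb F_2$. We show that the conditional expected number of such sets is $o(1)$, by a first moment count of the kind used in [Cal97]. Let $s$ be the size of the set.

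*Small sets: $s\le1/(\ell p^2)$.* If $s$ nonzero rows sum to zero modulo 2, they have at least $s$ nonzero entries in total, and an even number in each column. For any $\xi\ge1$, the unconditional probability of this is at most
$$\xi^{-s}\Big(\sum_{j\text{ even}}\binom sj(p\xi)^j(1-p)^{s-j}\Big)^\ell\le\xi^{-s}q^s\cosh^\ell\!\Big(\frac{sp\xi}{1-p}\Big)\le\xi^{-s}q^se^{\ell s^2p^2\xi^2}.$$
Taking $\xi=(\ell sp^2)^{-1/2}$ gives $(eqp\sqrt{\ell s})^s$. Divide by $(1-q)^s$ for the conditioning, and multiply by $\binom ms\le(em/s)^s$. The result is $(O(mqp\sqrt\ell))^s\le n^{-s/5}$, since $mq=O(\ln n)$ and $p\sqrt\ell=n^{-1/4+o(1)}$. These terms sum to $o(1)$.

For larger sets, the conditioning costs a factor of at most $(1-q)^{-m}=n^{O(1)}$. It is therefore enough to show that the unconditional expectation is negligible. A given set of $s$ rows sums to zero modulo 2 with probability
$$\pi_s=\Big(\frac{1+(1-2p)^s}2\Big)^\ell\le\Big(\frac{1+e^{-2ps}}2\Big)^\ell.$$
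Recall that $p\ell=\lambda+o(1)\ge(\frac12-o(1))\ln n$.

*The range $1/(\ell p^2)<s\le3/p$.* By convexity, $(1+e^{-2t})/2\le1-t/7$ for $t\in[0,3]$. So $\pi_s\le e^{-p\ell s/7}\le n^{-s/15}$. The number of sets of size $s$ is at most $(em\ell p^2)^s=(O(\ln^2n))^s$. Since $s\ge n^{1/2-o(1)}$, the total is negligible.

*The range $3/p<s\le0.4\ell$.* Here $\pi_s\le0.502^\ell$. By the entropy bound, the number of admissible sets is at most
$$(m+1)\sum_{j\le0.4\ell}\binom\ell j\le(m+1)\,1.961^\ell.$$
The total is at most $(m+1)\,0.99^\ell$, which is negligible.

*The range $s>0.4\ell$.* Here
$$\pi_s\le2^{-\ell}\exp\big(\ell e^{-0.8p\ell}\big)\le2^{-\ell}\exp\big(n^{0.1+o(1)}\big).$$
There are at most $(m+1)2^{|I|}\le(m+1)2^{\ell-d^{1/3}}$ admissible sets in all. Since $d^{1/3}=n^{1/6+o(1)}$, the total is again negligible. ∎
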